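\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{A Strongly-Budget-Balanced Spatial Double Auction that Loses One Deal and One Tour}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study single-unit buyers and sellers of one good, with private values, who are spread over markets with public locations and transit costs. Trade-reduction mechanisms give up a deal in every group of markets that trade together, so they can lose everything when the markets are many and thin. We present a prior-free, truthful, individually-rational and strongly-budget-balanced mechanism whose expected loss is at most \emph{one average deal plus the cost of carrying one item on a tour of the markets}.

For values in $[0,1]$, with each leg of the tour capped at cost $1$, the tour is also necessary. On every network, the worst-case loss of our mechanism is optimal up to a constant factor among truthful, individually-rational, deficit-free mechanisms that set one price per market and rarely ration a given trader in a thick market. Without this pricing restriction it is optimal up to a factor logarithmic in the number of markets, and up to a constant on road networks. In the unit cube of fixed dimension $d$, the optimal loss with $k$ deals is $\Theta(k^{1-1/d})$.
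\end{abstract}

\section{Introduction}
When one buyer faces one seller and both values are private, no truthful, voluntary and unsubsidized mechanism captures the whole \emph{gain-from-trade} \cite{MS}. When many traders meet in one place, the damage is small. If the optimal trade has $k$ deals, McAfee's mechanism \cite{McAfee} gives up at most one of them, although the auctioneer may keep most of the remaining gain. The SBBA mechanism of Segal-Halevi, Hassidim and Aumann \cite{SBBA} leaves an expected fraction $1-1/k$ of the optimum to the traders themselves.

Often the traders are numerous but do not meet in one place, and moving the good between them is costly. Such an economy lies somewhere between one large market and many separate bilateral trades. We ask how much its geography adds to the cost of truthfulness.

\subsection{Trade Reduction in Spatially-Distributed Markets}
Babaioff, Nisan and Pavlov \cite{BNP} divide the markets into \emph{components}, joining two markets when the optimal trade ships between them. Their mechanism cancels a deal in each component. A component $C$ with $k_C$ deals and optimal gain $\OPT_C$ retains $(1-1/k_C)\OPT_C$, counting the auctioneer's surplus. The spatial version of SBBA \cite[Section 4]{SBBA} aims at the same guarantee with no surplus. This guarantee requires large components, and a large economy need not have any.

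\begin{example}\label{ex:road}
There are $m$ villages along a road, and shipping between neighbours costs $1/m$. Each village has a seller with value $0$ and a buyer with value $1$. The optimal gain is $m$ and involves no shipping. Every village is a component with one deal, so both mechanisms cancel all trade. \qed
\end{example}

There is a second difficulty. A report can change the components, and for this reason the spatial version of SBBA is not truthful as described. (The single-market SBBA is unaffected.)

\begin{example}\label{ex:lie}
Market 1 has buyers with values $11,10$ and sellers with values $0,5$. Market 2 has one seller, with value $0$. Transit costs $3$ in each direction. Under true reports Market 1 imports an item and the seller with value $5$ does not trade. If he reports $1$, then Market 1 becomes a component by itself, its price is $10$, and he sells at that price with probability $1/2$. \qed
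\end{example}

\subsection{Our Mechanism}
We present the \emph{Travelling-Seller Auction} (TSA). Let $\OPT$ be the optimal gain-from-trade, and let $k$ be the number of optimal deals \emph{in all markets together}. In expectation, TSA leaves the traders at least
\[
(1-1/k)\,\OPT-\ell ,
\]
where $\ell$ is the cost of shipping one item along a shortest tour of the markets. Transit costs may be asymmetric and values may be unbounded. In Example \ref{ex:road} we have $\ell<2$ for every $m$. TSA has the following further properties.
\begin{itemize}
\item It is \textbf{strongly budget-balanced}. Each market has a single price, the price differences pay exactly for the transit, and only traders who trade pay or receive money.
\item For every outcome of its lottery it is \textbf{individually rational} and \textbf{dominant-strategy truthful}. Moreover, no coalition can misreport so that all its members strictly gain.
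\item It is \textbf{prior-free}, and it runs in polynomial time given a tour.
\item The traders of each component $C$ receive at least $(1-1/k_C)\OPT_C$ in expectation. Thus TSA also delivers the guarantee sought in \cite{SBBA}.
\end{itemize}

The idea is as follows. A trader whose bid sets a price cannot be allowed to trade. At the highest equilibrium price this may exclude a buyer, leaving a spare item. At the lowest it may exclude a seller, leaving a shortage. An excluded price-setter is indifferent to trading, so the real loss comes from the imbalance. TSA fixes prices one at a time along a tour. It pushes them up until it holds a spare item, and then pushes them down until it can deliver that item. The spare item belongs to a seller, who pays for his own trip. Only one item is on the road at any time, so all the trips together cost at most one tour.

Our lower bounds concern values in $[0,1]$. Let $T$ be the length of a shortest tour of the $m$ markets when each transit cost is capped at $1$. Then TSA loses at most $1+T$, and we prove the following.
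\begin{itemize}
\item On \emph{every} network, every single-price mechanism (Definition \ref{def:single}) has worst-case loss $\Omega(T)$. This class contains TSA and the single-market SBBA.
\item On every network with $m\ge2$, every truthful, individually-rational, deficit-free mechanism has worst-case loss $\Omega((1+T)/\log m)$. This holds even for Bayesian mechanisms that know the prior.
\item The logarithm disappears in Euclidean cubes, on road networks, and when shipping is free along a partial order and prohibitive otherwise. In a general metric space, loss $o(k)$ is attainable if and only if the space is totally bounded.
\end{itemize}
Section \ref{sec:related} reviews earlier work. Section \ref{sec:tsa} describes and analyzes TSA, and Section \ref{sec:lower} proves the lower bounds.

\section{Related Work}\label{sec:related}
\subsection{Double auctions with transit costs}
We use the model of \cite{BNP}, and we take from that paper the components and the description of extreme equilibrium prices as distances in a residual graph. Trade reduction has also been extended to matching markets \cite{BCGZ}, where its guarantee depends on having many interchangeable traders. Random halving \cite{MIDA} handles several kinds of goods with strong budget balance, and it too needs thick markets.

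The closest work on thin markets is by Chu and Shen \cite{CS06,CS08}. Their truthful mechanisms allow a different transaction cost for each buyer--seller pair, and approach efficiency as the number of randomly drawn traders grows. The auctioneer may keep a surplus. In comparison, our bound holds on every instance, counts only the traders' gain, and comes with lower bounds.

In matching markets with known independent priors, Bayesian mechanisms can guarantee half of the optimum, and no more in general \cite{BLWZ}; see also \cite{LQW}. Yenmez \cite{Yenmez} determines the subsidy needed for exact efficiency in buyer--seller networks.

The table compares mechanisms for spatial markets. An asterisk marks an expectation over the mechanism's lottery. Where there is a surplus, it is counted as part of the gain.

\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Mechanism}&\textbf{Truthful}&\textbf{Budget}&\textbf{Bound on the loss}\\
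\hline\hline
VCG&Yes&Deficit&$0$\\ \hline
Trade reduction \cite{BNP}&Yes&Surplus&$\sum_C\OPT_C/k_C$\\ \hline
Agent competition \cite{CS06}&Yes&Surplus&$o(\OPT)$, random traders\\ \hline
Spatial SBBA \cite{SBBA}&No&Balance&$\sum_C\OPT_C/k_C$ *\\ \hline\hline
TSA&Yes&Balance&$\min\{\sum_C\OPT_C/k_C,\ \OPT/k+\ell\}$ *\\ \hline
\end{tabular}
\end{center}

\subsection{Strong budget balance}
Excluding the price-setter and rationing the other side by lottery is the idea of SBBA \cite{SBBA}. Taking prices from bids of non-trading agents appears already in \cite{McAfee}. Gonen and Segal-Halevi \cite{GS} combine these ideas in multi-sided markets. One can also dispose of a surplus by handing it to a trader who was excluded in advance. As in \cite{CB,GS}, we do not allow our mechanism to pay traders who do not trade.

\section{The Travelling-Seller Auction}\label{sec:tsa}
There is a set $M$ of $m$ markets. Shipping an item from $i$ to $j$ has a finite cost $c(i,j)\ge0$, with $c(i,i)=0$. Items may pass through other markets, so we assume the triangle inequality. Each trader $a$ is a buyer or a seller of one item, and has a public market $i_a$ and a private value $v_a\ge 0$. Utilities are quasi-linear.

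An outcome specifies the traders who trade (the \emph{active} traders), the shipments and the payments. The net export of each market must equal its number of active sellers minus its number of active buyers. The \emph{total gain} is the value of the active buyers, minus the value of the active sellers, minus the transit cost. \emph{Strong budget balance} means that the net payments of the traders add up to the transit cost. In that case the total gain is the sum of the traders' utilities.

A \emph{deal} is a seller--buyer pair $(s,b)$, and its gain is $v_b-v_s-c(i_s,i_b)$. A \emph{trade} is a set of disjoint deals. The largest total gain, $\OPT$, is attained by a trade.

Before reading the bids, we fix an order on the traders and the induced lexicographic order on sets of traders. We also fix a rule that assigns a tour to each set of markets. For example, the rule may take a shortest tour, or shortcut a given tour of $M$. The only randomness is the \emph{lottery}, a uniformly random order on the sellers. Below, $v_a$ denotes the bid of $a$.

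\subsection{Calculate an optimal trade}
Let $E$ be the first set that is the set of participants of an optimal trade, and call its members \emph{efficient}. Pair them into $k$ deals of minimum total transit cost, by a rule that depends only on $E$. If $k=0$, stop. Join two markets when a deal has one trader in each. The \emph{components} are the connected components of this graph that contain a deal.

The \emph{residual graph} has an arc $i\to j$ of length $c(i,j)$ for all $i\ne j$. For each deal that ships from $i$ to $j\neq i$, it also has a \emph{backward} arc $j\to i$ of length $-c(i,j)$. By optimality it has no negative cycle. Let $D(i,j)$ be the distance from $i$ to $j$ in this graph. To \emph{reroute} an item from $i$ to $j$, take a fixed simple shortest path from $i$ to $j$. Add one shipment for each of its ordinary arcs, and cancel one shipment for each of its backward arcs.

Every trader $a$ gives a \emph{bound} $(i_a,v_a)$ on the price of his or her market. The bounds of efficient buyers and inefficient sellers are \emph{ceilings}. The bounds of efficient sellers and inefficient buyers are \emph{floors}. A vector $p\in\mathbb R^M$ is an \emph{equilibrium} if $p_i\le h$ for every ceiling $(i,h)$, $p_i\ge l$ for every floor $(i,l)$, and
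\begin{equation}\label{eq:arb}
p_j-p_i\le D(i,j)\qquad\text{for all } i,j .
\end{equation}
Condition \eqref{eq:arb} says that $p_j-p_i\le c(i,j)$, with equality when a deal ships from $i$ to $j$. An equilibrium exists by duality for minimum-cost flow; see \cite{BNP}. If $i$ and $j$ lie in one component then $D(i,j)+D(j,i)=0$, so every equilibrium has $p_j=p_i+D(i,j)$.

\subsection{Choose the stops}
In each component take the efficient seller who comes first in the lottery. Apply the tour rule to the markets of these sellers. Number the sellers $s_1,\dots,s_r$ along the tour, where $s_1$ is the earliest of them in the lottery. Let $x_t$ be the market of $s_t$, let $C_t$ be its component, and let $g_t$ be the gain of the deal of $s_t$. Let $b_1$ be the buyer in the deal of $s_1$. Note that $r\le k$.

\subsection{Fix the prices along the tour}
Start with the shipments of the optimal trade. Step $t=1,\dots,r$ fixes the price $\pi_t$ of market $x_t$. After this step, the pair $(x_t,\pi_t)$ counts both as a ceiling and as a floor. A step may \emph{remove} an efficient trader, who then does not trade but whose bound stays in force. A bound is \emph{free} if it comes from an inefficient trader, a removed trader or a fixed price.

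At any time at most one seller is the \emph{traveller}. He has withdrawn his item from his own market, and will get one opportunity to sell it. At step $t$ compute
\[
L_t=\max_{\text{floors }(i,l)}\bigl(l-D(x_t,i)\bigr),\qquad
H_t=\min_{\text{ceilings }(i,h)}\bigl(h+D(i,x_t)\bigr).
\]
For $t>1$, let $\tau_t=v_s+c(i_s,x_t)$ if there is a traveller $s$, and $\tau_t=+\infty$ if there is none. Let $\tau_1=-\infty$: the first step acts as if an extra item had arrived at $x_1$, and this debt is settled at the end. Apply the first of the following cases that holds.

\medskip\noindent\textbf{Case 0}: $s_t$ was removed earlier. Set $\pi_t=L_t$. The traveller, if any, stays the same.

\medskip\noindent\textbf{Case 1}: $\tau_t\le L_t$. Set $\pi_t=L_t$. If $t>1$, the traveller ships his item to $x_t$ at his own expense and sells it there for $\pi_t$.
\begin{itemize}
\item If a free floor attains $L_t$, then $s_t$ becomes the traveller.
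\item Otherwise, remove the first seller $z$ whose floor attains $L_t$, and reroute an item from $x_t$ to $i_z$. There is now no traveller.
\end{itemize}

\noindent\textbf{Case 2}: $\tau_t>L_t$. Set $\pi_t=\min(\tau_t,H_t)$. The traveller, if any, leaves without trading or shipping.
\begin{itemize}
\item If $\tau_t\le H_t$, or a free ceiling attains $H_t$, there is now no traveller.
\item Otherwise, remove the first buyer $y$ whose ceiling attains $H_t$, and reroute an item from $i_y$ to $x_t$. Then $s_t$ becomes the traveller.
\end{itemize}

\subsection{Close the tour}
If there is a traveller $s$ after step $r$ and $v_s+c(i_s,x_1)\le\pi_1$, he ships his item to $x_1$ at his own expense and sells it for $\pi_1$. Otherwise, neither the traveller (if any) nor $b_1$ trades. In that case, if $b_1$ is not in $x_1$, one shipment from $x_1$ to her market is cancelled.

All other efficient traders who were neither removed nor made travellers trade in their own markets. The price in market $i\in C_t$ is $\pi_t+D(x_t,i)$. Inactive traders pay nothing.

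With one market, TSA is the variant of SBBA that uses the lowest equilibrium price, up to tie-breaking. Appendix \ref{app} shows a run with three markets.

\begin{theorem}\label{thm:main}
For every outcome of the lottery, TSA is feasible, strongly budget-balanced, individually rational and dominant-strategy truthful, and no coalition has a misreport by which all its members strictly gain. If $k\ge1$, the sum $G$ of the utilities of truthful traders has the following properties.
\begin{enumerate}
\item[(a)] $G\ge\OPT-g_1-\sum_{t=1}^r c(x_t,x_{t+1})$, where $x_{r+1}=x_1$. In particular, if the tour used always has length at most $\ell$, then $\mathbb E[G]\ge(1-1/k)\OPT-\ell$.
\item[(b)] The traders of each component $C$ contribute at least $(1-1/k_C)\OPT_C$ to $\mathbb E[G]$.
\item[(c)] If all values lie in $[0,1]$, then (a) holds with the tour measured by $\bar c=\min(c,1)$.
\end{enumerate}
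\end{theorem}

\subsection{Analysis}
Fix the lottery and the bids.

\begin{lemma}\label{lem:eq}
There is an equilibrium $p$ with $p_{x_t}=\pi_t$ for all $t$.
\end{lemma}
\begin{proof}
Suppose that an equilibrium $q$ agrees with $\pi_1,\dots,\pi_{t-1}$. Using the bounds present at step $t$, define
\[
q^-_w=\max_{\text{floors }(i,l)}\bigl(l-D(w,i)\bigr),\qquad
q^+_w=\min_{\text{ceilings }(i,h)}\bigl(h+D(i,w)\bigr).
\]
Both vectors satisfy \eqref{eq:arb} by the triangle inequality for $D$, and $q^-\le q\le q^+$. The vector $q^+$ respects the ceilings by definition, and it respects the floors because $q^+\ge q$. Symmetrically, $q^-$ respects all bounds. Their coordinates at $x_t$ are $L_t\le H_t$, and in each case $\pi_t\in[L_t,H_t]$. So some convex combination of $q^-$ and $q^+$ is an equilibrium that agrees with $\pi_1,\dots,\pi_t$. \qed
\end{proof}

Fix such a $p$. It agrees with the mechanism's prices on all components. At any point of the run, call a market $w$ \emph{pinned} if there are a free ceiling $(i,h)$ and a free floor $(j,l)$ with
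\[
h+D(i,w)=p_w=l-D(w,j).
\]
A pinned market stays pinned. After step $t$, the bound $(x_t,\pi_t)$ pins every market of $C_t$.

\begin{lemma}\label{lem:pin}
Suppose that step $t$ removes a trader $a$ and reroutes along a path $P$. Then $v_a=p_{i_a}$, and every arc $i\to j$ of $P$ has length $p_j-p_i$. No market of $P$ is pinned before step $t$, and all are pinned after it.
\end{lemma}
\begin{proof}
Suppose that $a$ is a buyer, so $\pi_t=H_t=v_a+D(i_a,x_t)$. For $w$ on $P$,
\[
\pi_t\le p_w+D(w,x_t)\le p_{i_a}+D(i_a,w)+D(w,x_t)\le v_a+D(i_a,x_t)=\pi_t .
\]
Hence $v_a=p_{i_a}$ and $p_w=v_a+D(i_a,w)=\pi_t-D(w,x_t)$. This gives the claim about arcs. It also shows that the newly free bounds $(i_a,v_a)$ and $(x_t,\pi_t)$ pin $w$. If $w$ had been pinned earlier, with a free ceiling $(i,h)$, then
\[
h+D(i,x_t)\le h+D(i,w)+D(w,x_t)=p_w+D(w,x_t)=H_t .
\]
A free ceiling would then attain $H_t$, and no buyer would be removed. For a seller, exchange floors with ceilings and reverse the path and the inequalities. \qed
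\end{proof}

\paragraph{Feasibility.}
By Lemma \ref{lem:pin}, the rerouting paths are pairwise vertex-disjoint, and the path of step $t$ avoids $C_1,\dots,C_{t-1}$. In particular, a seller is never removed after becoming a traveller. Also $b_1$ is never removed, since step 1 is in Case 1.

Each backward arc is used at most once, so every shipment that a path cancels exists. The path of step 1, if there is one, starts at $x_1$, and later paths avoid $x_1$. Thus no path uses an arc into $x_1$, and the shipment from $x_1$ to $b_1$ is still available for cancellation at the end.

Supply and demand stay balanced. In Case 1 an extra item arrives at $x_t$. It either replaces the item of $s_t$ or is rerouted to replace the item of $z$. For $t=1$ this item is provided at the closing, by the last traveller or by the exclusion of $b_1$. In Case 2, either nothing changes, or the item released by $y$ replaces the item of $s_t$.

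\paragraph{Budget balance and individual rationality.}
Every sale and purchase in market $i$ is at price $p_i$. Travellers pay for their own shipments. Every other shipment, from $i$ to $j$, has $c(i,j)=p_j-p_i$, by \eqref{eq:arb} and Lemma \ref{lem:pin}. So the price differences pay exactly for these shipments.

Traders who trade in their own markets do not lose, since $p$ is an equilibrium. A traveller $s_t$ gets his opportunity at the first step $u>t$ that is not in Case 0. If there is no such step he gets it at the closing, and we write $u=r+1$ and $\pi_{r+1}=\pi_1$. His net price is
\begin{equation}\label{eq:net}
\nu=\pi_u-c(x_t,x_u)\le\pi_t .
\end{equation}
If he sells, then $v_{s_t}\le\nu$. If he does not, then $v_{s_t}\ge\nu$; in Case 2 this is because $\pi_u\le\tau_u$. So his utility is $\max(\nu-v_{s_t},0)$.

\paragraph{Truthfulness.}
The next lemma shows that an active trader can affect the outcome only by giving up a strictly profitable trade.

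\begin{lemma}\label{lem:stable}
Let $a$ be active at net price $\nu$. Change the bid of $a$ to $v'$, where $v'>\nu$ if $a$ is a buyer and $v'<\nu$ if $a$ is a seller. Then the entire outcome is unchanged.
\end{lemma}
\begin{proof}
Define the \emph{surplus} of a buyer as her bid minus the price $p$ of her market, and that of a seller as the opposite difference. By \eqref{eq:arb}, the gain of any trade is at most the sum of its participants' surpluses, and equality holds for the chosen trade on $E$. After the change, surpluses are still nonnegative in $E$ and nonpositive outside it. The surplus of $a$ is strictly positive (for a traveller, use \eqref{eq:net}). So the trade on $E$ is still optimal, and every optimal trade contains $a$. The gains of all trades containing $a$ changed by the same amount, so every trade that is optimal now was optimal before. Hence $E$ is still the first optimal set. It follows that the deals, the distances $D$ and the stops are unchanged.

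We now show by induction that every step is unchanged. In the original run $a$ is never removed, so the bound of $a$ is never free.

Let $a$ be a buyer. Her bid enters step $t$ only through her term in $H_t$, which matters only in Case 2. Her new term is
\[
v'+D(i_a,x_t)>p_{i_a}+D(i_a,x_t)\ge\pi_t .
\]
If $\tau_t\le H_t$ originally, then $\pi_t=\tau_t$, so this inequality persists. Otherwise $\pi_t=H_t$ was attained by a free ceiling, or was attained first by a buyer $y\ne a$. This is still so.

Let $a$ be a seller. His new term in $L_t$ is
\[
v'-D(x_t,i_a)<p_{i_a}-D(x_t,i_a)\le\pi_t .
\]
In Case 0, $\pi_t=L_t$ is attained by the free floor of the removed seller $s_t$, by Lemma \ref{lem:pin}. In Case 1 it is attained by a free floor, or is attained first by a seller $z\ne a$. In both cases $L_t$ and the decision on removal are unchanged. In Case 2 we had $L_t<\tau_t$ and $\pi_t\le\tau_t$, so $L_t<\tau_t$ still holds, and nothing else depends on $L_t$. If $a$ is a traveller, his bid is used once more, at his opportunity $u$. He sold there originally, and $v'+c(i_a,x_u)<\pi_u$, so he sells there again at the same price. \qed
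\end{proof}

Suppose that some traders misreport and each of them strictly gains. By individual rationality each then has positive utility. So each is active, and has a true value that qualifies as $v'$ in Lemma \ref{lem:stable}. Restore their true values one at a time. The outcome never changes, so nobody gained, a contradiction. The case of one trader is dominant-strategy truthfulness.

\paragraph{Gain-from-trade.}
The surpluses of the two traders in an optimal deal are nonnegative and add up to its gain. Removed traders have surplus zero by Lemma \ref{lem:pin}. So the utility of every efficient trader equals his or her surplus, except possibly for $b_1$ and the travellers.

The utilities in $C_t$ therefore fall short of $\OPT_{C_t}$ by at most $g_t$. The chosen seller of a component $C$ is uniform among its $k_C$ efficient sellers. This proves (b).

For (a), buyer $b_1$ loses at most $g_1$, and $\mathbb E[g_1]=\OPT/k$. Put $c^p(i,j)=c(i,j)+p_i-p_j$. These numbers are nonnegative and satisfy the triangle inequality. A traveller $s_t$ with opportunity $u$ loses
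\[
(\pi_t-v_{s_t})-\max(\nu-v_{s_t},0)\le\pi_t-\nu=c^p(x_t,x_u)\le\sum_{e=t}^{u-1}c^p(x_e,x_{e+1}).
\]
There is only one traveller at a time, so different travellers are charged for different legs. Their total loss is at most $\sum_{e=1}^r c^p(x_e,x_{e+1})$. The prices cancel around the tour, so this sum is the length of the tour.

For (c), each $\pi_t$ lies between the values of $s_t$ and of his partner, hence in $[0,1]$. So $\bar c^{\,p}(i,j)=\bar c(i,j)+p_i-p_j$ is also nonnegative on the stops, and it satisfies the triangle inequality. A traveller loses at most $\pi_t\le1+\pi_t-\pi_u$, and therefore at most $\bar c^{\,p}(x_t,x_u)$. The same summation applies. This completes the proof of Theorem \ref{thm:main}. \qed

\medskip
Apart from the tour, TSA needs only minimum-cost flow and shortest-path computations. A tour within a constant factor of the shortest can be found in polynomial time, even for asymmetric costs \cite{STV,TV}. Replacing the lottery by a fixed order gives a deterministic mechanism that loses at most the largest deal and one tour.

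\section{Lower Bounds}\label{sec:lower}
In this section all values lie in $[0,1]$. The \emph{worst-case loss} of a mechanism on a network $(M,c)$ is the supremum of $\OPT$ minus the expected total gain, over all finite sets of traders and all values. Since an auctioneer's surplus is counted as gain, the bounds also apply to the traders' own gain in any mechanism without a deficit.

Let $T$ be the length of a shortest tour of $M$ under $\bar c=\min(c,1)$. By Theorem \ref{thm:main}(c), TSA with this tour loses at most $1+T$.

\subsection{Single-price mechanisms}
Suppose that a mechanism announces a price for each market. A trader can then compare two options: trading at the price of his own market, and staying out with no payment. He \emph{gets his demand} if the mechanism gives him one of these options and he weakly prefers it to the other.

\begin{definition}\label{def:single}
A \emph{single-price mechanism} is a lottery over deterministic truthful mechanisms that announce a price for each market, with the following property for some function $\eta(K)\to0$. Whenever a market has at least $K$ sellers who participate in every optimal trade, each trader in it gets his demand with probability at least $1-\eta(K)$.
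\end{definition}

The definition asks only that rationing a given trader be unlikely when his market is thick. It imposes no budget constraint. TSA satisfies it with $\eta(K)=1/K$, since only $b_1$ and the sellers $s_t$ can fail to get their demand.

\begin{theorem}\label{thm:single}
On every network, every single-price mechanism has worst-case loss at least $T/352$.
\end{theorem}
\begin{proof}
We force an odd imbalance in many sets of markets at once. Assume $m\ge2$. Traub and Vygen \cite{TV}, improving on \cite{STV}, show that the standard linear relaxation of the asymmetric travelling-salesman problem has integrality ratio at most $22$. In dual form, there are reals $a_i$ and weights $y_U\ge0$, for $\emptyset\ne U\subsetneq M$, such that
\[
2\sum_U y_U\ge T/22,\qquad a_j-a_i+d(i,j)\le\bar c(i,j)\quad\text{for all }i,j .
\]
Here $d(i,j)$ is the total weight of the sets that contain exactly one of $i,j$.

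Since $\bar c\le1$, we have $d\le1$, and we may shift the $a_i$ into $[0,1]$. By complementing sets we may assume that some market $\rho$ lies in no set of positive weight. Then $\sum_{U\ni i}y_U=d(i,\rho)\le1$ for all $i$. Put $q_i=1/4+a_i/2\in[1/4,3/4]$. Then
\[
c(i,j)+q_i-q_j\ge\tfrac12\bigl(\bar c(i,j)+a_i-a_j\bigr)\ge\tfrac12 d(i,j).
\]
A uniformly random $R\subseteq M$ meets each nonempty $U$ in an odd number of markets with probability $1/2$. So we can fix $R$ such that the sets with $|U\cap R|$ odd have total weight at least $T/88$.

\emph{The instances.} Fix integers $K$ and $N>m$, and $0<\varepsilon<1/(4m)$. Put $\delta=\varepsilon/(2N)$. Every market has $K$ sellers with value $0$ and $K$ buyers with value $1$, called \emph{bulk} traders. Each $i\in R$ also has two \emph{marginal} traders: a seller with value $q_i+2\theta_i\delta$ and a buyer with value $q_i+(2\theta'_i+1)\delta$, where $\theta_i,\theta'_i\in\{0,\dots,N-1\}$. This defines at most $N^{2m}$ profiles.

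The total gain of any outcome is the sum of the active traders' surpluses at prices $q$, minus $c(i,j)+q_i-q_j$ for each shipment from $i$ to $j$. The bulk surpluses are at least $1/4$ each and add up to $mK\le\OPT$. The marginal traders contribute at most $m\varepsilon$. Thus on each profile every outcome loses at least
\begin{equation}\label{eq:loss}
\tfrac14\,\#\{\text{inactive bulk traders}\}+\tfrac12\sum_{\text{shipments }i\to j}d(i,j)-m\varepsilon .
\end{equation}
In particular, all bulk traders participate in every optimal trade. By a union bound, with probability at least $1-2mN^{2m}\eta(K)$ the lottery selects a deterministic mechanism that gives every marginal trader his demand on all these profiles. Fix such a mechanism.

\emph{Usually exactly one marginal trader of a market is active.} Fix $i\in R$ and the values in the other markets, and let $\theta_i=\theta'_i=\theta$. The marginal seller's value is below the marginal buyer's. So at any price one of them strictly wants to trade, and is active.

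We claim that both are active for at most one $\theta$. (This is the reasoning behind the posted-price characterization of bilateral trade \cite{HR}.) Suppose that both are active at $\theta$ with price $\pi$, and also at $\hat\theta>\theta$ with price $\hat\pi$. Each price lies between the two marginal values, so $\pi<\hat\pi$. Consider the profile $(\theta_i,\theta_i')=(\theta,\hat\theta)$. By misreporting, the buyer could buy at $\pi$, with positive utility. By truthfulness she is active and the market price is at most $\pi$. Likewise the seller could sell at $\hat\pi$, so the market price is at least $\hat\pi$. This is a contradiction.

\emph{Parity.} Draw $\theta_i=\theta_i'$ uniformly and independently for $i\in R$. With probability at least $1-m/N$, every market of $R$ has exactly one active marginal trader. Consider then a set $U$ with $|U\cap R|$ odd. Either $U$ contains an inactive bulk trader, or it has an odd number of active traders, in which case some shipment crosses its boundary. An inactive bulk trader accounts for sets of total weight at most $1$. A shipment from $i$ to $j$ accounts for sets of total weight $d(i,j)$. So \eqref{eq:loss} is at least $\frac14\cdot\frac{T}{88}-m\varepsilon$.

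Losses are never negative, so on some profile the expected loss is at least
\[
\bigl(1-2mN^{2m}\eta(K)\bigr)(1-m/N)\,T/352-m\varepsilon .
\]
Let $K\to\infty$, and then $N\to\infty$ and $\varepsilon\to0$. \qed
\end{proof}

\subsection{Arbitrary mechanisms}
An \emph{isolated family} is a set $S\subseteq M$ with intervals $[\alpha_i,\beta_i]\subseteq[0,1]$ for $i\in S$, such that $\beta_j-\alpha_i\le c(i,j)$ for all distinct $i,j\in S$. When the values in each market lie in its interval, no deal between different markets has positive gain. Let $W$ be the largest total length of the intervals of an isolated family. A single market shows that $W\ge1$.

\begin{theorem}\label{thm:all}
For every network there are independent value distributions, with at most one buyer and one seller per market, under which every Bayesian-truthful, interim individually-rational mechanism with no expected deficit loses at least $5W/192$ in expectation. Moreover, $T\le2W\log_2m$.
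\end{theorem}
\begin{proof}
Take an isolated family of total length $W$, omit intervals of length zero, and put $w_i=\beta_i-\alpha_i$. In each $i\in S$ place a buyer and a seller whose values are independent and uniform on $[\alpha_i,\beta_i]$. For this pair,
\begin{equation}\label{eq:cube}
\mathbb E\bigl[\max(v_b-v_s-\lambda w_i,\,0)\bigr]=w_i(1-\lambda)^3/6\qquad(0\le\lambda\le1).
\end{equation}
Hence $\mathbb E[\OPT]=W/6$.

We follow the calculation of Myerson and Satterthwaite \cite{MS}. Let $X_a$ indicate that $a$ is active. By their envelope formula and individual rationality, a buyer in market $j$ pays at most $\mathbb E[X_b(2v_b-\beta_j)]$ in expectation. A seller in market $i$ receives at least $\mathbb E[X_s(2v_s-\alpha_i)]$. Add half of the auctioneer's expected profit, which is nonnegative, to the expected total gain. This bounds that gain by
\[
\mathbb E\Bigl[\sum_bX_b\bigl(2v_b-\tfrac12\beta_{i_b}\bigr)-\sum_sX_s\bigl(2v_s-\tfrac12\alpha_{i_s}\bigr)-\tfrac32\cdot\text{transit cost}\Bigr].
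\]
Split the outcome into deals by following the items. A deal from $i$ to $j\ne i$ contributes at most $\frac32(\beta_j-\alpha_i-c(i,j))\le0$. A deal inside $i$ contributes at most $2(v_b-v_s-w_i/4)$. By \eqref{eq:cube}, the expected gain is at most $9W/64=W/6-5W/192$.

For the second claim, let $S\subseteq M$ have at least two markets. Let $\gamma$ be the least $\bar c$-length of a cover of $S$ by disjoint cycles, each with at least two markets. We show that $\gamma\le2W$. By duality for the assignment problem, there are reals $\alpha_i,\beta_i$ with $\sum_{i\in S}(\beta_i-\alpha_i)=\gamma$ and $\beta_j-\alpha_i\le\bar c(i,j)\le1$ for $i\ne j$. Let $S'=\{i\in S:\beta_i>\alpha_i\}$.

If $|S'|\le1$, take distinct $i,j\in S$ with $S'\subseteq\{i,j\}$. Then $\gamma\le(\beta_j-\alpha_i)+(\beta_i-\alpha_j)\le2\le2W$. Otherwise, shift all the numbers so that the least $\alpha_i$ over $S'$ is $\alpha_{i_0}=0$. Every other $j\in S'$ has $\beta_j\le1$, and $\beta_{i_0}\le1+\alpha_j\le2$. Capping $\beta_{i_0}$ at $1$ gives an isolated family on $S'$ of total length at least $\gamma-1$. So $\gamma\le W+1\le2W$.

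Finally we use the construction of Frieze, Galbiati and Maffioli \cite{FGM}. Take a cheapest cycle cover of $M$, keep one market from each cycle, and repeat until one market remains. There are at most $\log_2m$ rounds. The union of the covers is connected and Eulerian, so it can be shortcut to a tour of length at most $2W\log_2m$. \qed
\end{proof}

Call a mechanism \emph{admissible} if it is truthful, individually rational and deficit-free; it suffices that these hold in expectation over its lottery. Theorem \ref{thm:all} applies to every admissible mechanism. Since $W\ge1$, Theorems \ref{thm:main}--\ref{thm:all} give the following.

\begin{corollary}
On every network, the optimal worst-case loss of admissible single-price mechanisms lies between $(1+T)/400$ and $1+T$. For $m\ge2$, the optimal worst-case loss of all admissible mechanisms is at least $(1+T)/(120\log_2m)$.
\end{corollary}

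\subsection{Tight bounds for common geographies}
The next bounds place no restriction on pricing. When the space of locations is infinite, the worst case ranges over all finite placements of traders in it.

\begin{corollary}
For values in $[0,1]$, the optimal worst-case loss of admissible mechanisms is as follows, and TSA attains each upper bound.
\begin{enumerate}
\item[(a)] In $[0,1]^d$ with Euclidean transit costs, for fixed $d$ and at most $k$ optimal deals, it is $\Theta(k^{1-1/d})$.
\item[(b)] On a finite connected network of two-way roads of total length $R$, with traders anywhere along the roads and transit cost equal to distance, it is $\Theta(1+R)$.
\item[(c)] Suppose that the markets are partially ordered, with $c(i,j)=0$ if $i\preceq j$ and $c(i,j)\ge1$ otherwise. Then it is $\Theta(w)$, where $w$ is the size of a largest antichain.
\item[(d)] In a fixed metric space, with at most $k$ optimal deals, it is $o(k)$ if the space is totally bounded and $\Theta(k)$ otherwise.
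\end{enumerate}
The constants in (b) and (c) are absolute.
\end{corollary}
\begin{proof}
The upper bounds use Theorem \ref{thm:main}(c) with shortest tours under $\bar c$; recall that the tour has at most $k$ stops. The lower bounds use Theorem \ref{thm:all}. Note that $n$ points at pairwise distance at least $\delta\le1$ give $W\ge n\delta$, by taking every interval to be $[0,\delta]$.

(a) Divide the cube into $\lceil k^{1/d}\rceil^d$ equal cells and visit them in an order in which consecutive cells are adjacent. This gives a tour of length $O(k^{1-1/d})$ through any $k$ points. A grid with $\lfloor k^{1/d}\rfloor^d\le k$ points gives $W\ge\lfloor k^{1/d}\rfloor^{d-1}$.

(b) Traversing each road twice gives a tour of length $2R$. Points spaced $\delta$ apart along each road, and at least $\delta$ from its ends, give $W\ge R-o(1)$ as $\delta\to0$. Also $W\ge1$.

(c) By Dilworth's theorem the markets split into $w$ chains. Visiting the chains one after another gives $T\le w$. An antichain with the intervals $[0,1]$ gives $W\ge w$.

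(d) If $N$ balls of radius $\delta$ cover the space, then visiting the stops ball by ball gives a tour of $\bar c$-length at most $2\delta k+N$. In a totally bounded space this holds for every $\delta>0$ with some finite $N$. Any other space has an infinite $\delta$-separated set for some $\delta\in(0,1]$, and $k$ of its points give $W\ge\delta k$. \qed
\end{proof}

\section{Future Work}
1. For arbitrary networks and unrestricted pricing, the optimal loss lies between $\Omega(W)$ and $1+T=O(W\log m)$. Can a mechanism that uses several prices in each market always lose only $O(W)$?

2. TSA assumes that locations and transit costs are public, and that each trader trades one item. Does a similar bound hold when traders can misreport their locations, when carriers have private costs, or when one firm trades in several markets?

\appendix
\section{An Example with Three Markets}\label{app}
Let $c(i,j)=|i-j|$ on markets $1,2,3$. Markets 1 and 3 each have a seller with value $10$ and a buyer with value $30$. Market 2 has a seller with value $0$ and a buyer with value $10$. The optimal trade consists of the three local deals, so $\OPT=50$ and trade reduction cancels everything. Suppose that the tour is $1,2,3$.
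\begin{itemize}
\item Step 1 is in Case 1. Only the local seller attains $L_1=10$, and he is removed.
\item Step 2 is in Case 2. The best free ceiling gives $11$, while the local buyer gives $H_2=10$. She is removed, and the local seller becomes the traveller.
\item Step 3 is in Case 1, since $\tau_3=1$ and $L_3=10$. The best free floor gives $9$, so the local seller is removed. The traveller sells in Market 3 for $10$ and pays $1$ for transit.
\item No traveller remains, so the buyer of Market 1 does not trade.
\end{itemize}
The traders gain $29$. They lose the first deal, worth $20$, and one leg of the tour, worth $1$.

\end{document}
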